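# The Sharp Tail Exponent for Error Amplification in Accelerated Primal-Dual Flows with Lipschitz Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strongly the accelerated primal-dual differential inclusion of Ishii and Narushima can amplify errors on a fixed time interval when the objective is convex and Lipschitz. For every constraint matrix whose kernel has dimension at least two, we construct one such objective with the following property. For every $p>3$ and infinitely many $n$, initial errors are amplified by more than $e^n$ on a set of initial states of measure at least $n^{-p}$ in a fixed ball. Flatness and primal growth at the solution do not prevent this. We also prove an upper bound with the matching exponent: for every Lipschitz convex objective, the states in a ball at which initial or discretization errors are amplified by more than $e^n$ have measure $O(n^{-3})$. Consequently, for a uniformly random state in a ball, the implicit Euler method with small step $h$ and initial error $\delta\le1$ has error at most $\exp(C\varepsilon^{-1/3})(h+\delta)$ with probability at least $1-\varepsilon$. Under the kernel condition, the exponent $1/3$ is optimal.

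## 1. Introduction

We consider the problem
$$\min\{F(x)\mid Ax=b\},\tag{1}$$
where $A\in\mathbb R^{r\times N}$ has rank $r$ and $F:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz. Its Lagrangian $F(x)+\langle\lambda,Ax-b\rangle$ generates the ordinary differential inclusion (ODI)
$$
\begin{cases}
0\in 2\ddot x+\dfrac{\alpha}{t}\dot x+\partial F(x)+A^\top\lambda,\\[4pt]
\dot\lambda=\beta_0(t)(Ax-b)+\beta_1(t)A\dot x,
\end{cases}\qquad t\in[t_0,T].\tag{2}
$$
Here $0<t_0<T$, $\alpha>0$, and $\beta_0,\beta_1$ are nonnegative Lipschitz functions. These data and $L>0$ are fixed throughout. The choice $\beta_0=\beta_1=t/\rho$ gives the flow in the first version of Ishii and Narushima [1]. The choice $\beta_0=t/(2s)$, $\beta_1=t^2/(2s^2)$ gives the flow in their revision.

The first version of [1] appeals to maximal monotonicity for the well-posedness of (2), and leaves open whether the flow agrees with its discretization. Monotone operator theory would give Lipschitz dependence on the initial state, uniformly in $F$. It does not apply, because the operator in the first-order form of (2) is not monotone. We determine how much of this stability remains.

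Let $K_F(z_0)$ be the largest factor by which errors in the initial state and in the equation can be amplified near the trajectory from $z_0=(x_0,\dot x_0,\lambda_0)$; see Definition 2. Let $B_R$ be the ball of radius $R$ about the origin of the state space. For $\dim\ker A\ge2$ and $R\ge3$, we prove
$$
\sup_F\ \operatorname{meas}\{z_0\in B_R: K_F(z_0)>e^n\}=n^{-3+o(1)}\qquad(n\to\infty).\tag{3}
$$
The supremum is over convex $L$-Lipschitz functions, and $\operatorname{meas}$ denotes outer Lebesgue measure.

### 1.1 Applications

The $\ell_1$-regularized least absolute deviation problem tested in [1] has a Lipschitz convex objective. So do basis pursuit, nuclear norm minimization and robust principal component analysis. Our upper bound applies to all of them without a nondegeneracy assumption. We allow $r=0$, so the results also cover the nonsmooth version of the equation of Su, Boyd and Candès [2].

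### 1.2 Related works

#### 1.2.1 Nonsmooth inertial dynamics

Schatzman [3] proved existence for second-order inclusions with a convex potential and showed that uniqueness can fail. Apidopoulos, Aujol and Dossal [4] and Luo [5] obtained existence and decay rates for accelerated inclusions. Such rates compare a trajectory with a minimizer, whereas discretization errors require a comparison of two trajectories.

Attia and Koren [6] showed that Nesterov's method can amplify an initial error exponentially in the number of steps. Their example uses specially chosen starting points. The question in (3) is how large the set of such points can be.

#### 1.2.2 Flows of rough vector fields

The gradient of a finite convex function has locally bounded variation (BV). The theory of Bouchut [7] and Ambrosio [8] therefore selects a unique flow with bounded compression, but gives no bound like (3). Time-dependent BV fields can even mix superexponentially [9].

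For $W^{1,p}$ fields with $p>1$, Crippa and De Lellis [10] proved that this flow is $e^n$-Lipschitz in a ball outside a set of measure $O(n^{-p})$. Our upper bound has the exponent that their theorem gives for $W^{1,3}$, although $D^2F$ is only a measure.

Champagnat and Jabin [11] exploited the second-order structure of Newton's equation to treat forces in $H^{3/4}\cap L^\infty$. As they note, this class does not contain $BV\cap L^\infty$. In a related geometric setting, Kapovitch, Lytchak and Petrunin [12] constructed the geodesic flow almost everywhere on convex hypersurfaces. Lemma 9 below is an analogue of the volume comparison for geodesics from one point that they use.

### 1.3 Motivations and contributions

Our contributions are the following.

- **Lower bound (Theorem 1).** If $\dim\ker A\ge2$ and $R\ge3$, no tail exponent above $3$ is valid. This holds even for one fixed $C^1$ Lipschitz convex objective, with errors only in the initial state.
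- **Upper bound (Theorem 2).** The tail is $O(n^{-3})$, uniformly over convex $L$-Lipschitz objectives, in every dimension.
- **Discretization (Theorem 3).** Both bounds hold, under the same assumptions, for the error constant of the implicit Euler method when an initial error is allowed.

The exponent comes from a thin valley. A bounded force produces transverse oscillations of frequency $n$ in a valley of width $n^{-2}$, at transverse speeds of order $n^{-1}$. These states have volume of order $n^{-3}$. The difficulty is to make a fixed fraction of them unstable while keeping them in the valley and keeping $F$ convex.

We use weak, randomly spaced, nearly band-limited pulses. The band limit gives confinement through a classical normal form argument [13]. The random spacing gives expansion, in the spirit of the work of Blumenthal, Xue and Young on the standard map [14].

### 1.4 Organization of the paper

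Section 2 gives an estimate for convex gradients and constructs the valley. Section 3 proves the two bounds. Section 4 treats the implicit Euler method, and Section 5 discusses what remains open.

## 2. Local geometry of convex functions

### 2.1 Oscillation of the gradient

All balls are closed. If $F$ has a Lipschitz gradient, put
$$\operatorname{osc}(x,\rho)=\operatorname{diam}\nabla F(B(x,\rho)),\qquad \mu=\Delta F\,dx.$$

**Lemma 1 (Oscillation and Hessian mass).** *Let $F$ be convex and $L$-Lipschitz, with a Lipschitz gradient. With $C$ depending only on $N$,*
$$
\rho^{N-1}\operatorname{osc}(x,\rho)\le C\mu(B(x,2\rho)),\qquad \mu(B(x,\rho))\le CL\rho^{N-1}.
$$

*Proof.* Convexity gives $\|D^2F\|\le\Delta F$ almost everywhere. Apply the Poincaré inequality twice. After subtracting an affine function from $F$, we obtain a convex function $f$ with
$$\int_{B(x,2\rho)}|f|\le C\rho^2\mu(B(x,2\rho)).$$
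Every differentiable convex $f$ satisfies $\sup_{B(x,\rho)}|\nabla f|\le C\rho^{-N-1}\int_{B(x,2\rho)}|f|$; see [15, §6.3]. This proves the first inequality. The second follows from the divergence theorem. ∎

### 2.2 A thin convex valley

**The cross-section.** Let $f$ be smooth, even and unbounded, with $f=0$ on $[-\frac12,\frac12]$ and $f'>0$ on $(\frac12,\infty)$. Put $V_0(y)=\int_0^y\upsilon f(\upsilon)\,d\upsilon$. The orbit of $y''+V_0'(y)=0$ with amplitude $\bar y>\frac12$ has period
$$4\int_0^1\Big(2\int_\rho^1\upsilon f(\bar y\upsilon)\,d\upsilon\Big)^{-1/2}d\rho .$$
This has a negative derivative in $\bar y$ and tends to zero as $\bar y\to\infty$.

On these orbits we use action-angle variables $(\theta,I)$, with $d\theta\wedge dI=dy\wedge dy'$ and $\theta=0$ at the maximum of $y$. Then $y$ is even in $\theta$ and has the sign of $\cos\theta$. The energy is $H_0(I)$, and the frequency $\omega=dH_0/dI$ satisfies
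$$d\omega/dI>0,\qquad \omega(I)\to\infty\quad(I\to\infty).$$
Write $I_1,\dots,I_4$ for the actions at amplitudes $1,\dots,4$.

**The pulse.** Let $\chi$ be smooth, positive on $(3,4)$ and zero elsewhere. Put $\Omega=2\omega(I_4)$. Let $\varphi$ be a real even Schwartz function whose Fourier transform $\hat\varphi(\varsigma)=\int\varphi(s)e^{-i\varsigma s}ds$ is positive on $(-\Omega,\Omega)$ and zero elsewhere.

**The parameters.** Fix an integer $k\ge1$. Choose $I_*$ with $\omega(I_*)=4k\Omega$, and set $\mathcal I=[I_1,I_*+2]$. Let $V$ be smooth, even, convex and affine for large $y$. We require $V=V_0$ on an open interval containing all values of $y$ on the orbits with $I\in\mathcal I$.

Next fix $a\in(0,1]$ and $\Gamma\ge1$. For a large integer $m$, set
$$\sigma=m^{-1/k},\qquad M=\Gamma/\sigma,\qquad \Lambda=\sigma^{-k-10}.\tag{4}$$

Given $U_1,\dots,U_m\in[0,1]$, place $m$ consecutive intervals on the $\xi$-axis, starting at $0$. We call them *blocks*. Block $j$ has length $(2+U_j)M$, and $\xi_j$ is the point in it at distance $M$ from its right end.

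Let $\varphi_M(\xi)=\varphi(\xi)\chi_0(\xi/M)$, where $\chi_0$ is a fixed smooth cutoff supported in $(-1,1)$ and equal to $1$ near $0$. For $q\in\mathbb R^2$ define
$$
\psi(\xi,y)=V(y)+\sigma\chi(y)\sum_{j=1}^m\varphi_M(\xi-\xi_j),\qquad
W(q)=\frac{a^2}{\Lambda^2}\,\psi\Big(\Lambda q_1,\frac{\Lambda^2q_2}{a}\Big),
$$
$$g(q)=\frac L8\sqrt{1+(q_1-3)^2}.$$

Until the end of Section 3.1, $O(\cdot)$ refers to $\sigma\to0$. Its constants may depend on $k,a,\Gamma$, but not on the $U_j$.

**Lemma 2 (Convexity of the valley).** *For small $\sigma$, the function $W$ is smooth, nonnegative and zero on a strip around $q_2=0$. Moreover, $ag+W$ is convex and $\operatorname{Lip}W\le C_ka$, where $C_k$ depends only on $k$.*

*Proof.* We have $\nabla W=(a^2\psi_\xi/\Lambda,\ a\psi_y)$, which gives the Lipschitz bound. Also $W=0$ where $|y|\le\frac12$.

Away from the pulses, $W$ is a nonnegative convex function of $q_2$. The pulses lie in the region $0\le q_1\le3mM/\Lambda\le1$, $3\le y\le4$. There $V$, $V''$ and $\partial_1^2g$ have positive lower bounds. Hence $W\ge0$, and
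$$
D^2(ag+W)=\begin{pmatrix}a\,\partial_1^2g+O(\sigma)&O(\sigma\Lambda)\\ O(\sigma\Lambda)&\Lambda^2(V''+O(\sigma))\end{pmatrix}
$$
is positive definite. ∎

## 3. Continuous dynamical systems

Put $v=\dot x$, $w=(v,\lambda)$ and $z=(x,w)\in\mathbb R^d$, where $d=2N+r$. Then (2) reads
$$\dot x=v,\qquad \dot w\in\mathcal A(t,z)-\tfrac12(\partial F(x),0),$$
with $\mathcal A$ affine in $z$. The right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Hence the set $\mathcal S(z_0)$ of solutions on $[t_0,T]$ with initial state $z_0$ is nonempty [16].

**Definition 1 (Approximate solutions).** An absolutely continuous curve $z$ is a *$\delta$-solution* if, for almost every $t$, there are $\bar x\in B(x(t),\delta)$ and $\zeta\in\partial F(\bar x)$ with
$$\big|\dot z-\big(v,\ \mathcal A(t,z)-\tfrac12(\zeta,0)\big)\big|\le\delta .$$

**Definition 2 (Amplification factors).** Let $K_F(z_0)\in[0,\infty]$ be the least constant with the following property. For every $\delta>0$, any two $\delta$-solutions starting in $B(z_0,\delta)$ stay within $K_F(z_0)\delta$ of each other on $[t_0,T]$. Also put
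$$
\underline K_F(z_0)=\sup_{0<|z_0'-z_0|\le1}\ \inf_{z\in\mathcal S(z_0),\ z'\in\mathcal S(z_0')}\ \frac{\max_t|z'(t)-z(t)|}{|z_0'-z_0|}.
$$

We have $\underline K_F\le K_F$. We bound the smaller quantity from below and the larger one from above.

### 3.1 The lower bound

Assume $\dim\ker A\ge2$. Let $q=(q_1,q_2)$ be the coordinates of $x$ along two orthonormal vectors in $\ker A$, and take $F(x)=2G(q)$. Since $A^\top\lambda\perp\ker A$, (2) gives
$$\ddot q+\frac{\alpha}{2t}\dot q+\nabla G(q)=0.\tag{5}$$

Let $G=g+W$. Use the variables $s=\Lambda t$, $\xi=\Lambda q_1$, $y=\Lambda^2q_2/a$ and $u=\dot q_1$, with primes for $d/ds$. As long as $I\in\mathcal I$ and $u\in[\frac12,3]$, equation (5) becomes
$$\xi'=u,\qquad u'=O(\Lambda^{-1}),\qquad y''+\psi_y(\xi,y)=O(\Lambda^{-1}).\tag{6}$$
A solution $\varrho\in\mathbb R^2$ of the linearization of (5) satisfies
$$\varrho''+\operatorname{diag}(0,\psi_{yy})\,\varrho=O(\Lambda^{-1})(|\varrho|+|\varrho'|).\tag{7}$$

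We first study one pulse at constant speed $u$. With $X(\theta,I)=\chi(y(\theta,I))$, its Hamiltonian is
$$H=H_0(I)+\sigma\varphi(us)X(\theta,I).\tag{8}$$
Put $\vartheta=\theta-s\omega(I)$, and define the Melnikov function
$$\mathcal M(\theta,I,u)=\int_{\mathbb R}\varphi(us)X(\theta+s\omega(I),I)\,ds .$$

**Lemma 3 (One pulse).** *Let $S$ map the value of $(\vartheta,I)$ at $s=-\infty$ to its value at $s=+\infty$ under (8). The following hold uniformly for $I\in\mathcal I$ and $u\in[\frac12,3]$.*

1. *$S=\mathrm{id}+\sigma(\mathcal M_I,-\mathcal M_\theta)+O(\sigma^2)$ in $C^1$.*
2. *If $I\notin(I_3,I_*)$, then $S$ changes $I$ by $O(\sigma^{k+1})$.*

*Moreover, there are $c_0>0$ and a nonempty open set $\mathcal U\subset\mathbb T\times(I_3,I_*)\times(\frac54,\frac74)$, both independent of $\Gamma$ and $\sigma$, such that $|\mathcal M_{\theta\theta}|\ge c_0$ on $\mathcal U$.*

*Proof.* In the variables $(\vartheta,I)$ the Hamiltonian is $\sigma\varphi(us)X(\vartheta+s\omega(I),I)$. Each of its derivatives is bounded by $\sigma$ times a rapidly decreasing function of $s$. Thus the limits exist, and one Picard iteration gives assertion 1.

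For $I\le I_3$, the function $X$ vanishes with all its derivatives, so $I$ is constant.

Now work on a neighborhood of $[I_*,I_*+2]$ on which $\omega>\frac72k\Omega$. Let $\mathcal P_j$ consist of the smooth functions of $(s,\theta,I)$ that decrease rapidly in $s$ with all derivatives and have Fourier support in $[-3j\Omega,3j\Omega]$ with respect to $s$. These classes are stable under differentiation and under multiplication by smooth functions of $(\theta,I)$. Also $\mathcal P_i\mathcal P_j\subset\mathcal P_{i+j}$ and $\varphi(us)X\in\mathcal P_1$.

Let $1\le j\le k$, and suppose that the Hamiltonian has the form
$$H_0+\sum_{i=1}^k\sigma^if_i+\sigma^{k+1}\mathcal R,\qquad f_i\in\mathcal P_i,\tag{9}$$
where $f_1,\dots,f_{j-1}$ do not depend on $\theta$, and $\mathcal R$ and its derivatives decrease rapidly in $s$, uniformly in $\sigma$. This holds for $j=1$.

Let $\bar f_j$ be the $\theta$-mean of $f_j$. The equation
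$$(\partial_s+\omega\partial_\theta)Y=f_j-\bar f_j$$
has a solution $Y\in\mathcal P_j$, obtained by dividing Fourier transforms. Indeed, $|\varsigma+l\omega|\ge k\Omega/2$ for all integers $l\ne0$ and all $|\varsigma|\le3k\Omega$.

Let $\Psi^\epsilon$ be the Hamiltonian flow of $Y(s,\cdot)$. The canonical change of variables $\Psi^{\sigma^j}$ replaces $H$ by
$$H\circ\Psi^{\sigma^j}-\int_0^{\sigma^j}\partial_sY\circ\Psi^\epsilon\,d\epsilon .$$
In its Taylor expansion, each Poisson bracket with $Y$ raises both the power of $\sigma$ and the class index by $j$. So the form (9) is preserved, the lower-order terms are unchanged, and $f_j$ becomes $\bar f_j$.

After $k$ steps, the new action has derivative $-\sigma^{k+1}\mathcal R_\theta$. The changes of variables tend to the identity as $s\to\pm\infty$. Integration proves assertion 2.

Finally, at $I=I_4$ and $u=\frac32$,
$$\int_{\mathbb T}\mathcal M\cos\theta\,d\theta=\frac1u\,\hat\varphi\Big(\frac\omega u\Big)\int_{\mathbb T}X\cos\theta\,d\theta>0 .$$
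Hence $\mathcal M_{\theta\theta}$ is nonzero for some $\theta$, and continuity gives $\mathcal U$. ∎

We now choose coordinates for (7). Let $(\delta\theta,\delta I)$ be the image of $(\varrho_2,\varrho_2')$ under the differential of $(y,y')\mapsto(\theta,I)$ at the current point. We use
$$(\varrho_1,\ \delta\theta,\ M\varrho_1',\ M\delta I).\tag{10}$$

For any two solutions of the linearization of (5), the quantity $t^{\alpha/2}(\varrho\cdot\dot{\tilde\varrho}-\dot\varrho\cdot\tilde\varrho)$ is constant. Consequently, the transfer matrices in the coordinates (10) preserve the class of *Lagrangian planes*. These are the planes spanned by the columns of a rank-two matrix $\binom QP$, where $Q,P\in\mathbb R^{2\times2}$ and $P^\top Q$ is symmetric.

With $D=\operatorname{diag}(1,d\omega/dI)$, define the shear and kick matrices
$$
\mathsf S(c)=\begin{pmatrix}\mathrm{Id}&cD\\0&\mathrm{Id}\end{pmatrix},\qquad
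\mathsf K(\kappa)=\begin{pmatrix}\mathrm{Id}&0\\ \operatorname{diag}(0,\kappa)&\mathrm{Id}\end{pmatrix}.
$$

**Lemma 4 (One block).** *Consider a solution of (5), as long as $I\in\mathcal I$ and $u\in[\frac12,3]$.*

1. *The action varies by $O(\sigma)$ within a block. Its net change over a block entered with $I\notin(I_3,I_*)$ is $O(\sigma^{k+1})$.*
2. *The transfer matrix of block $j$ in the coordinates (10) is*
$$\mathsf S(1/u)\,\mathsf K(\kappa_j)\,\mathsf S((1+U_j)/u)+O(\sigma).\tag{11}$$
*Here $u$ and $D$ are evaluated at the entrance of the block, and $\kappa_j=-\Gamma\mathcal M_{\theta\theta}(\theta,I,u)$ is evaluated when $\xi=\xi_j$.*

*Proof.* A block lasts $O(M)$ units of $s$, and (6) gives $I'=O(\sigma|\varphi_M(\xi-\xi_j)|+\Lambda^{-1})$. This proves the bound $O(\sigma)$.

Freeze $u$ at its entrance value, and shift $s$ so that the entrance is at $s=-(1+U_j)M/u$. Then $\xi-\xi_j=us+O(M^2/\Lambda)$. The difference $\varphi_M-\varphi$ is smaller than every power of $\sigma$. Therefore $(\theta,I)$ solves the equations of (8) up to $O(M^2/\Lambda)$.

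In the norm $|\theta|+M|I|$, the vector field of (8) has Lipschitz constant $O(M^{-1}+|\varphi(us)|)$, because $M\sigma=\Gamma$. The integral of this constant over the block is $O(1)$. By Grönwall's inequality, the true solution stays within $O(M^4/\Lambda)$ of the solution of (8) with the same entrance value.

The same Lipschitz bound shows that the model transfer matrices within the block are $O(1)$ in the coordinates (10). They are therefore $O(M)$ in the coordinates $(\varrho,\varrho')$. The coefficients of (7) differ from those of the model by $O(M^4/\Lambda)$. By Duhamel's formula, the transfer matrices differ by $O(M^7/\Lambda)$ in $(\varrho,\varrho')$, and by $O(M^8/\Lambda)$ in (10). By (4), all these errors are $O(\sigma^{k+2})$.

Up to a $C^1$ error smaller than every power of $\sigma$, the model map of the block consists of three steps: the flow of $H_0$ for time $(1+U_j)M/u$, the map $S$, and the flow of $H_0$ for time $M/u$. Lemma 3(2) now gives assertion 1.

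The three differentials, together with $\varrho_1''=0$ and Lemma 3(1), give (11). Here we use that the incoming value of $(\vartheta,I)$ differs by $O(\sigma)$ from the true value of $(\theta,I)$ at $\xi=\xi_j$. ∎

Let $\mathcal J(\mathsf T,\Pi)$ be the factor by which a matrix $\mathsf T$ multiplies areas on a plane $\Pi$.

**Lemma 5 (Growth of area).** *There is a constant $C_0$, depending only on $k$, with the following property. For $I\in\mathcal I$, $u\in[\frac12,3]$, every Lagrangian plane $\Pi$ and every bounded measurable function $\kappa$,*
$$
\int_0^1\log\mathcal J\Big(\mathsf S(\tfrac1u)\,\mathsf K(\kappa(U))\,\mathsf S(\tfrac{1+U}u),\Pi\Big)dU\ \ge\ \int_0^1\log^+|\kappa(U)|\,dU-C_0 .
$$

*Proof.* Let $\binom QP$ be an orthonormal basis of $\Pi$, and put $\Delta(U)=\det\big(Q+\frac{1+U}uDP\big)$. This function is uniformly bounded.

After the first shear and the kick, the minor formed by rows 1 and 2 is $\Delta$. The minor formed by rows 1 and 4 differs from $\kappa\Delta$ by a bounded amount. The last shear has a bounded inverse. Hence, with constants depending only on $k$,
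$$\mathcal J\ge c\max\{|\Delta|,\ |\kappa\Delta|-C\}\ge c'\max\{1,|\kappa|\}\,\Delta^2 .$$
For the last inequality, distinguish the cases $|\kappa\Delta|\ge2C$ and $|\kappa\Delta|<2C$.

The polynomial $\Delta$ has degree at most two. It is not zero, because $Q+iDP$ is invertible. Indeed, $(Q+iDP)e=0$ implies
$$e^*P^\top Qe=-i\,(Pe)^*D(Pe).$$
The left side is real and $D$ is positive definite. Thus $Pe=0$, then $Qe=0$, and so $e=0$.

By compactness, the coefficient vector of $\Delta$ is bounded away from zero. Factoring $\Delta$ into linear factors gives $\int_0^1\log|\Delta|\,dU\ge-C$, which completes the proof. ∎

Fix times $t_0<T_1<\dots<T_5\le T$. We take $T_5$ so close to $t_0$ that the following holds whenever $\operatorname{Lip}G\le L$: if a solution of (5) has speed at most $3$ at some time in $[t_0,T_5]$, then its position and velocity vary by at most $\frac14$ on that interval. Let $\mathsf Y(t)$ denote the derivative of the flow of (5) from time $t_0$ to time $t$.

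**Lemma 6 (One valley).** *Let $p>3$ and $0<a_0\le\min\{1,L/8\}$. For every sufficiently large integer $n$, the valley $W$ can be chosen with the following properties.*

1. *The function $a_0g+W$ is convex, and $\operatorname{Lip}W\le a_0$.*
2. *For $G=g+W$, there is a compact set $Z'\subset\{|q|\le\frac12,\ |\dot q|\le\frac52\}$ of measure at least $n^{-p}$. Each trajectory from $Z'$ has $\|\mathsf Y(t)\|>e^n$ at some time $t\le T_5$, and has $|q_2|\le1/n$ up to that time.*

*Proof.* Choose $k>30/(p-3)$, and then $a\le a_0$ with $C_ka\le a_0$. We choose $\Gamma$ in Step 3, and take $m=5n$. Assertion 1 follows from Lemma 2.

*Step 1: confinement.* Let $Z\subset\mathbb R^4$ consist of the initial states whose trajectories cross $q_1=0$ with
$$t\in(T_1,T_4),\qquad u\in(1,2),\qquad I\in(I_2,I_*+1).$$
Along these trajectories $\dot q_1>0$ on $[t_0,T_5]$. Hence neither $Z$ nor the states at this crossing depend on the $U_j$. For large $n$, the choice of $T_5$ gives $Z\subset\{|q|\le\frac12,\ |\dot q|\le\frac52\}$.

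Crossing all blocks takes time $O(mM/\Lambda)=o(1)$ and changes $u$ by $o(1)$. By Lemma 4(1), a run of consecutive blocks entered with $I\notin(I_3,I_*)$ changes $I$ by only
$$O(m\sigma^{k+1})=O(\sigma).$$
Any single block also changes $I$ by $O(\sigma)$. Thus trajectories from $Z$ keep their action within $O(\sigma)$ of $(I_2,I_*+1)$, and never leave $\mathcal I$.

The same argument applies backward. If $I\in(I_3,I_*)$ somewhere in a block, then $I$ is within $O(\sigma)$ of this interval in all earlier blocks.

*Step 2: volume.* By Liouville's formula, Lebesgue measure on initial states corresponds, at a crossing of a line $q_1=\text{const}$, to
$$(t/t_0)^\alpha\,u\,dt\,du\,dq_2\,d\dot q_2=a^2\Lambda^{-3}(t/t_0)^\alpha\,u\,dt\,du\,d\theta\,dI.\tag{12}$$
In particular, $\operatorname{meas}Z=c\,a^2\Lambda^{-3}$, where $c>0$ is independent of $\Gamma$ and $\sigma$.

Let $Z_j$ consist of the initial states whose trajectories cross $\xi=\xi_j$ with $t\in(T_2,T_3)$ and $(\theta,I,u)\in\mathcal U$. The backward statement in Step 1 gives $Z_j\subset Z$. By (12) and Lemma 3,
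$$\operatorname{meas}Z_j\ge c_1\operatorname{meas}Z,\qquad |\kappa_j|\ge c_0\Gamma\ \text{ on }Z_j.\tag{13}$$
The constant $c_1>0$ is independent of $j$, $\Gamma$, $\sigma$ and $U_1,\dots,U_m$.

*Step 3: choice of the gaps.* Take $U_1,\dots,U_m$ independent and uniform on $[0,1]$. Fix a Lagrangian plane at the entrance of the first block. For a trajectory from $Z$, let $\Sigma$ be the logarithm of the factor by which the $m$ blocks multiply areas on this plane. It is the sum of the contributions of the blocks.

The state and the transported plane at the entrance of block $j$ are independent of $U_j$, and the plane is Lagrangian. So Lemma 5 applies conditionally on $U_1,\dots,U_{j-1}$. The matrices in (11) and their inverses are $O(1)$, so the remainder changes $\log\mathcal J$ by $O(\sigma)$. Summing over $j$ and using (13), we obtain
$$
\mathbb E\,\frac1{\operatorname{meas}Z}\int_Z\Sigma\ \ge\ m\big(c_1\log(c_0\Gamma)-C_0-O(\sigma)\big).
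$$

Choose $\Gamma$ with $c_1\log(c_0\Gamma)\ge C_0+3$. For small $\sigma$, some realization of the $U_j$ makes the mean of $\Sigma$ over $Z$ at least $2m$. Also $\Sigma\le Cm$, with $C$ independent of $\sigma$. Hence $\Sigma>m$ on a fraction at least $1/C$ of $Z$.

Since $\Lambda^{-3}=(5n)^{-3-30/k}$, this subset contains a compact set $Z'$ of measure at least $n^{-p}$ for large $n$.

*Step 4: the original variables.* For a trajectory from $Z'$, let $t_-$ be the time at which it enters the first block and $t_+$ the time at which it leaves the last. The transfer matrix between these times has norm at least $e^{m/2}$ in the coordinates (10). Therefore
$$\|\mathsf Y(t_+)\mathsf Y(t_-)^{-1}\|\ge c\,e^{m/2}/\Lambda .$$
The matrix $(t/t_0)^{\alpha/4}\mathsf Y(t)$ is symplectic, so $\|\mathsf Y(t)^{-1}\|\le C\|\mathsf Y(t)\|$. For large $n$, one of the norms $\|\mathsf Y(t_\pm)\|$ thus exceeds $e^{m/5}=e^n$.

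Before $t_-$, the energy $E=\frac12y'^2+V(y)$ satisfies $\dot E\ge-\alpha E/t$. So it is bounded on $[t_0,t_-]$. Together with Step 1, this gives $|q_2|=O(\Lambda^{-2})\le1/n$ on $[t_0,t_+]$. ∎

**Theorem 1 (Lower bound).** *Assume $\dim\ker A\ge2$ and $R\ge3$.*

1. *For every $p>3$ and every sufficiently large integer $n$, there is a smooth convex $L$-Lipschitz function $F$ with*
$$\operatorname{meas}\{z_0\in B_R:\underline K_F(z_0)>e^n\}\ge n^{-p}.\tag{14}$$
2. *There is a single convex $L$-Lipschitz function $F\in C^1$ such that, for every $p>3$, (14) holds for infinitely many integers $n$.*

*In both cases the Lagrangian of (1) has a saddle point.*

*Proof.* For assertion 1, apply Lemma 6 with an exponent in $(3,p)$, and put $F=2(g+W)$. We have $\underline K_F>e^n$ when the planar part of $z_0$ lies in $Z'$ and its other coordinates lie in the unit ball. These states belong to $B_3$, and their measure is a fixed multiple of $\operatorname{meas}Z'$.

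For assertion 2, we nest the valleys. Apply Lemma 6 successively with exponents $3+1/i$, parameters $a_i\le2^{-i}\min\{1,L/8\}$ and increasing integers $n_i$. This gives valleys $W_i$ and compact sets $Z_i'$. Take $n_i$ so large that $W_1,\dots,W_{i-1}$ vanish for $|q_2|\le2/n_i$. Then Lemma 6(2) remains true for
$$G_i=g+W_1+\dots+W_i .$$

For each state in $Z_i'$ there is a displacement $\upsilon$, with $0<|\upsilon|\le\frac14$, such that the two trajectories separate by more than $e^{n_i}|\upsilon|$ by time $T_5$. The same displacement works for nearby states. By compactness, the displacements can be chosen so that these inequalities have a common positive margin.

The gradient of $G_i$ is Lipschitz. By Grönwall's inequality, there is $\epsilon_i>0$ such that the inequalities persist, with half the margin, for all solutions associated with any convex $G$ satisfying $\operatorname{Lip}(G-G_i)\le\epsilon_i$. At the later stages we require $a_j\le2^{-j}\epsilon_i$ for all $j>i$.

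Now put
$$G=g+\sum_iW_i=\Big(1-\sum_ia_i\Big)g+\sum_i(a_ig+W_i).$$
The gradients converge uniformly and $W_i(0)=0$. So $G$ is convex and $C^1$, with $\operatorname{Lip}G\le L/4$. For $F=2G$ and every $i$,
$$\operatorname{meas}\{z_0\in B_3:\underline K_F(z_0)>e^{n_i}\}\ge c\,n_i^{-3-1/i},$$
where $c$ depends only on $d$. This proves assertion 2.

In both cases $q=(3,0)$ minimizes $G$. A feasible point with these coordinates, together with $\lambda^*=0$, is a saddle point. ∎

**Remark 1 (Flatness and growth do not help).** The proof uses only trajectories in the disc $|q|\le1$. Fix $\gamma>1$, and let $h_\gamma$ be an increasing convex Lipschitz function on $[0,\infty)$ that equals $\rho^\gamma$ for small $\rho$. Let $x^*$ be feasible with $q^*=(3,0)$, and write $x_\perp$ for the remaining coordinates of $x$. Replace $F$ by
$$2\max\big\{G(q),\ g(2,0)+c\,h_\gamma(|q-q^*|)\big\}+c\,h_\gamma(|x_\perp-x_\perp^*|).$$
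For small $c>0$, this function is convex and $L$-Lipschitz, and (5) is unchanged near the disc. So (14) persists.

The unique saddle point is now $(x^*,0)$. Near $x^*$, the function $F-F(x^*)$ is homogeneous of degree $\gamma$ in $x-x^*$ and positive away from $x^*$. Thus the flatness condition $\mathbf{H1}(\gamma)$ of [1] holds, as does growth of order $\gamma$ in the primal variable.

### 3.2 The upper bound

In this subsection, constants depend only on $L$, $R$ and the data in (2) other than $F$. In Lemmas 7–10 we assume that $\nabla F$ is Lipschitz, but no constant depends on its Lipschitz modulus.

We use three elementary facts.

- Trajectories that meet a given bounded set remain in a bounded set independent of $F$.
- The flow has Jacobian $(t/t_0)^{-N\alpha/2}$, so it changes volumes by a bounded factor.
- A family of sets with bounded positive "radii" has a disjoint subfamily such that each set meets a selected set of at least half its radius. This is Vitali's selection argument.

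Put $\|z\|_\tau=\max\{|x|/\tau,|w|\}$. Choose $C_1$ with $|\mathcal A(t,z)-\mathcal A(t,\tilde z)|\le C_1\max\{|x-\tilde x|,|w-\tilde w|\}$, and set $\tau_0=1/(8C_1+2)$.

**Definition 3 (Critical scale).** Let $z$ be a solution and $J\subset[t_0,T]$ a compact interval. Define $\eta(J)$ as the largest $\eta\ge0$ such that
$$\int_J\operatorname{osc}(x(t),\eta|J|)\,dt\ge\eta/5 .$$
We call $J$ *critical* if $\eta(J)>0$. Its *tube* is then
$$\mathcal T(J)=\{(t,\tilde z):t\in J,\ \|\tilde z-z(t)\|_{|J|}\le2\eta(J)\}.$$

The largest $\eta$ exists by continuity, and $\eta(J)\le10L|J|$. If $J\subset J'$, then $\eta(J)\le\eta(J')$.

**Lemma 7 (Stability above the critical scale).** *Let $|J|=\tau\le\tau_0$, and let $\eta>0$ satisfy $\eta\ge\eta(J)$. Let $\tilde z$ be a $\delta$-solution with $\delta\le\eta\tau$. If $\|\tilde z-z\|_\tau\le\eta$ at one time in $J$, then $\|\tilde z-z\|_\tau\le4\eta$ throughout $J$.*

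*Proof.* As long as the bound $4\eta$ holds, the point $\bar x$ in Definition 1 lies within $5\eta\tau$ of $x(t)$. Since $5\eta>\eta(J)$, we have $\int_J\operatorname{osc}(x(t),5\eta\tau)\,dt<\eta$. Hence
$$|\tilde w-w|\le\eta+\tfrac12\eta+\tau(4C_1\eta+\delta)\le2\eta,\qquad |\tilde x-x|/\tau\le3\eta+\delta\le\tfrac72\eta .$$
Continuity gives the claim in both time directions. ∎

For $z_0\in B_R$ and $|J|\le\tau_0$, all tubes lie in $J\times\mathcal Q$, where $\mathcal Q$ is a fixed product of balls in $x$, $v$ and $\lambda$. Put $\nu=dt\otimes\mu(dx)\otimes dw$. By Lemma 1, $\nu(J\times\mathcal Q)\le C|J|$.

**Lemma 8 (Covering by tubes).** *Let $|J|=\tau\le\tau_0$, and let $\mathcal E\subset J\times\mathcal Q$ be a Borel set. Then*
$$\operatorname{meas}\{z_0\in B_R: J\text{ is critical and }\mathcal T(J)\subset\mathcal E\}\le C\tau\,\nu(\mathcal E).$$

*Proof.* By Lemma 1, a tube of scale $\eta=\eta(J)$ satisfies
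$$\nu(\mathcal T(J))=c\,\eta^{N+r}\int_J\mu(B(x(t),2\eta\tau))\,dt\ge c'\eta^d\tau^{N-1}.$$
Apply Vitali's selection to the tubes, with their scales as radii. The selected family is countable, because its members are disjoint and have nonempty interiors.

Suppose that a tube meets a selected tube whose scale $\eta$ is at least half its own. The two trajectories are then within $6\eta$ in $\|\cdot\|_\tau$ at some time. By Lemma 7, they are within $24\eta$ at the left end of $J$. The corresponding initial states have measure at most $C\eta^d\tau^N$. Summing over the selected tubes proves the lemma. ∎

For $0<\ell\le\tau_0$, let $\mathcal F_\ell$ consist of the pairs $(s,\tilde z)$ for which the solution with $z(s)=\tilde z$ satisfies
$$\int_{|t-s|\le\ell}\operatorname{osc}(x(t),\eta|t-s|)\,dt\ge\frac{\eta}{360}\quad\text{for some }\eta>0.\tag{15}$$
All times are restricted to $[t_0,T]$. This set is a countable union of closed sets. It records the states at which a narrow cone of trajectories issuing from one point may be focused within time $\ell$.

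**Lemma 9 (Focusing is rare).** *For every interval $J$, we have $\nu(\mathcal F_\ell\cap(J\times\mathcal Q))\le C|J|\ell$.*

*Proof.* Fix $s$, $x$ and $\lambda$. By Fubini's theorem, it suffices to bound by $C\ell$ the measure of the velocities $v$ for which $(x,v,\lambda)\in\mathcal Q$ and (15) holds.

For each such $v$, let $x_v(t)$ be the position along the trajectory, and let $\eta_v\le C\ell$ be the largest scale in (15). Define a cone and a measure by
$$\mathcal C_v=\{(t,\bar x):0<|t-s|\le\ell,\ |\bar x-x_v(t)|\le2\eta_v|t-s|\},\qquad \nu'=|t-s|^{1-N}dt\otimes\mu .$$
The first inequality of Lemma 1 and (15) give $\nu'(\mathcal C_v)\ge c\eta_v^N$. All the cones lie in
$$\{(t,\bar x):0<|t-s|\le\ell,\ |\bar x-x|\le C|t-s|\}.$$
By the second inequality of Lemma 1, this set has $\nu'$-measure at most $C\ell$. Hence $\sum\eta_v^N\le C\ell$ over any disjoint family of cones.

Now let $\mathcal C_{\tilde v}$ meet $\mathcal C_v$, with $\eta_{\tilde v}\le2\eta_v$. We claim that $\rho=|\tilde v-v|\le12\eta_v$. We may assume $\rho\ge\eta_v$.

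Let $e(t)$ be the difference of the $w$-components of the two trajectories, so that $e(s)=(\tilde v-v,0)$. As long as $|e(t)-e(s)|\le\rho$, the positions differ by at most $2\rho|t-s|$. Since $2\rho>\eta_v$, it follows that
$$|e(t)-e(s)|\le\frac{\rho}{360}+2C_1\ell\rho\le\frac\rho2 .$$
By continuity this holds for all $|t-s|\le\ell$. Thus $|x_{\tilde v}(t)-x_v(t)|\ge\rho|t-s|/2$. At a time when the cones meet, this distance is at most $6\eta_v|t-s|$, which proves the claim.

After Vitali's selection, the velocities are therefore covered by balls $B(v,12\eta_v)$ of total measure at most $C\ell$. ∎

**Lemma 10 (Two critical intervals force focusing).** *Let $J_1,J_2$ be critical intervals of length $\tau$ for the same solution, and let $\hat J$ be their convex hull. If $4\tau\le|\hat J|\le\ell\le\tau_0$, then $\mathcal T(J_1)\subset\mathcal F_\ell$ or $\mathcal T(J_2)\subset\mathcal F_\ell$.*

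*Proof.* Put $\hat\eta=\eta(\hat J)\ge\max_i\eta(J_i)>0$. One half $J'$ of $\hat J$ satisfies
$$\int_{J'}\operatorname{osc}(x(t),\hat\eta|\hat J|)\,dt\ge\hat\eta/10 .$$
Let $J_i$ be the interval at the opposite end of $\hat J$. Its distance from $J'$ is at least $|\hat J|/4$.

Take a point of $\mathcal T(J_i)$ with time coordinate $s$, and let $\tilde z$ be the solution through it. Then $\|\tilde z(s)-z(s)\|_{|\hat J|}\le2\hat\eta$. Lemma 7 gives $|\tilde x-x|\le8\hat\eta|\hat J|$ on $\hat J$. For $t\in J'$ we obtain
$$B(x(t),\hat\eta|\hat J|)\subset B(\tilde x(t),36\hat\eta|t-s|).$$
So $\tilde z$ satisfies (15) with $\eta=36\hat\eta$. ∎

**Theorem 2 (Upper bound).** *For every $R>0$ there is a constant $C$ such that every convex $L$-Lipschitz function $F$ satisfies*
$$\operatorname{meas}\{z_0\in B_R:K_F(z_0)>e^n\}\le Cn^{-3}\qquad(n\ge1).$$

*Proof.* Assume first that $\nabla F$ is Lipschitz. In the counting arguments, sets are replaced by measurable hulls where necessary.

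*Step 1: intervals of one length.* Let $\mathcal N_\tau(z_0)$ count the critical dyadic subintervals of $[t_0,T]$ of length $\tau\le\tau_0$. We claim that
$$\operatorname{meas}\{z_0\in B_R:\mathcal N_\tau\ge m\}\le C\tau/m^2\qquad\text{for all real }m>0.\tag{16}$$

Apply Lemma 8 with $\mathcal E=J\times\mathcal Q$ and sum over the $O(1/\tau)$ intervals. This gives $\operatorname{meas}\{\mathcal N_\tau\ge1\}\le C\tau$, and proves (16) for bounded $m$.

For $\ell\le\tau_0$, divide the critical intervals into two classes, according to whether their tubes lie in $\mathcal F_\ell$. By Lemmas 8 and 9, the number whose tubes do has integral at most $C\tau\ell$ over $B_R$.

By Lemma 10, any four intervals of the other class span a length greater than $\ell$. Grouping them consecutively in fours shows that there are at most $C_2/\ell$ of them. For large $m$, take $\ell=2C_2/m$. Markov's inequality then gives (16).

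*Step 2: all lengths.* Let $\mathcal N(z_0)$ count the dyadic intervals that are critical or longer than $\tau_0$. Let $n\ge1/\tau_0$. There are at most $Cn$ dyadic intervals longer than $1/n$.

For each dyadic length $\tau\le1/n$, use (16) with $m_\tau=n(n\tau)^{1/4}$. We have
$$\sum_\tau m_\tau\le Cn,\qquad \sum_\tau\frac{\tau}{m_\tau^2}=n^{-3}\sum_\tau(n\tau)^{1/2}\le Cn^{-3}.$$
Therefore
$$\operatorname{meas}\{z_0\in B_R:\mathcal N>Cn\}\le Cn^{-3}.\tag{17}$$

*Step 3: propagation of errors.* Suppose $\mathcal N<\infty$. The parent of a counted interval is also counted. Bisecting all counted intervals gives a binary tree with $2\mathcal N$ edges. Its leaves partition $[t_0,T]$ into noncritical intervals. Let $\tau_1,\dots,\tau_{\mathcal N+1}\le\tau_0$ be their lengths, from left to right.

Let $\tilde z$ be a $\delta$-solution starting in $B(z_0,\delta)$. Put
$$\eta_1=\delta/\tau_1,\qquad \eta_{i+1}=4\max\{1,\tau_i/\tau_{i+1}\}\,\eta_i .$$
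Then $\delta\le\eta_i\tau_i$ for all $i$. By induction and Lemma 7, $\|\tilde z-z\|_{\tau_i}\le4\eta_i$ on the $i$-th interval.

A left-to-right traversal of the tree descends each edge once, so
$$\frac{T-t_0}{\tau_1}\prod_i\max\{1,\tau_i/\tau_{i+1}\}\le2^{2\mathcal N}.$$
Hence $K_F(z_0)\le C\,16^{\mathcal N}$. Together with (17), this proves the theorem when $\nabla F$ is Lipschitz.

*Step 4: general objectives.* The Moreau envelope $F_\epsilon$ is convex and $L$-Lipschitz, with a Lipschitz gradient. If $\zeta\in\partial F(\bar x)$, then $\nabla F_\epsilon(\bar x+\epsilon\zeta)=\zeta$. Thus every $\delta$-solution for $F$ is a $(\delta+\epsilon L)$-solution for $F_\epsilon$. It follows that
$$K_F\le\liminf_{i\to\infty}K_{F_{1/i}} .$$
The constants in Steps 1–3 do not depend on $i$, so Fatou's lemma completes the proof. ∎

Theorems 1 and 2 prove (3).

## 4. Discretization of the ODI

Let $h$ divide $T-t_0$. The implicit Euler method for (2), with iterates $\hat z_j=(\hat x_j,\hat v_j,\hat\lambda_j)$, is
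$$
\begin{cases}
\hat x_{j+1}=\hat x_j+h\hat v_{j+1},\\[3pt]
0\in\dfrac{2(\hat v_{j+1}-\hat v_j)}h+\dfrac\alpha t\hat v_{j+1}+\partial F(\hat x_{j+1})+A^\top\hat\lambda_{j+1},\\[6pt]
\hat\lambda_{j+1}=\hat\lambda_j+h\big(\beta_0(t)(A\hat x_{j+1}-b)+\beta_1(t)A\hat v_{j+1}\big),
\end{cases}\tag{18}
$$
where $t=t_0+(j+1)h$. Eliminating $\hat v_{j+1}$ and $\hat\lambda_{j+1}$ leaves the optimality condition of a strongly convex problem. So each step is well defined.

Fix a sufficiently small $h_0>0$, depending only on the data in (2) other than $F$. Let $K_F^{\rm E}(z_0)$ be the least constant such that
$$\max_j|\hat z_j-z(t_0+jh)|\le K_F^{\rm E}(z_0)\,\big(h+|\hat z_0-z_0|\big)\tag{19}$$
for all $z\in\mathcal S(z_0)$, all admissible $h\le h_0$ and all $\hat z_0\in B(z_0,1)$.

**Theorem 3 (Error constant of the implicit Euler method).** *For every convex $L$-Lipschitz $F$,*
$$\underline K_F\le K_F^{\rm E}\le CK_F\qquad\text{on }B_R,$$
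*where $C$ does not depend on $F$. In particular, let $z_0$ be uniform in $B_R$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*
$$K_F^{\rm E}(z_0)\le\exp(C\varepsilon^{-1/3}).\tag{20}$$
*If $\dim\ker A\ge2$ and $R\ge3$, the exponent $1/3$ cannot be decreased, even if $C$ is allowed to depend on $F$.*

*Proof.* The subgradients of $F$ are bounded by $L$, and the other terms in (18) are affine. For $h\le h_0$, the discrete Grönwall inequality gives $|\hat z_j|\le C$ and $|\hat z_{j+1}-\hat z_j|\le Ch$. The piecewise linear interpolant is therefore a $Ch$-solution, with $\bar x=\hat x_{j+1}$ in Definition 1. This proves $K_F^{\rm E}\le CK_F$. Theorem 2 then gives (20).

Now fix $\hat z_0$ and let $h\to0$. A subsequence of the interpolants converges uniformly, and their derivatives converge weakly. Since $\partial F$ has a closed graph and convex values, the limit belongs to $\mathcal S(\hat z_0)$. Passing to the limit in (19) gives $\underline K_F\le K_F^{\rm E}$.

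Finally, suppose that (20) held with exponent $1/p$, where $p>3$, for the function in Theorem 1(2). The set where $\underline K_F>e^n$ would then have measure $O(n^{-p})$. This contradicts (14) with any exponent in $(3,p)$. ∎

## 5. Conclusions and discussions

For Lipschitz convex objectives and $\dim\ker A\ge2$, the logarithm of the error amplification in (2) has worst-case tail exponent exactly $3$. The well-posedness asserted in the first version of [1] therefore cannot be strengthened to Lipschitz dependence on the initial state, even under flatness and primal growth. The fully implicit Euler method nevertheless follows the flow with order one from almost every state, with the error constant described in Theorem 3.

These results concern a fixed time interval and do not address the decay of $F(x(t))-F^*$. Three questions remain open. The two bounds in (3) differ by a factor $n^{o(1)}$. The lower bound in Theorem 3 uses a perturbed initial state, and we have not proved it for an exactly initialized scheme. Finally, objectives that take the value $+\infty$ produce impacts and are not covered.
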